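# The Complexity of Zero Duality Gap and Error Bounds in Quadratically Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Lagrangians close the duality gap for uniformly continuous objectives when the level sets of the constraint violation are upper semicontinuous. We determine how hard it is to check this hypothesis, and its conclusion, for quadratic data with integer coefficients in arbitrary dimension. Upper semicontinuity in the Hausdorff sense is complete for ∀∃ℝ, a class in the second level of the real polynomial hierarchy. Its quantitative form, an error bound of fixed rational order α for small violations, has a sharp threshold: it is ∀ℝ-complete for 1/2 < α ≤ 1 and ∀∃ℝ-complete for 0 < α ≤ 1/2. Zero duality gap for a given objective, exactness of the penalty, attainment and uniqueness are each complete for polynomial time with exact real arithmetic and an exact global solver over boxes. This rests on a real analogue of Krentel's theorem: polynomially many adaptive solver calls collapse to one penalty problem. Hence, unless ∀∃ℝ = ∃∀ℝ, the hypothesis is strictly harder to check than the conclusion, and even such a solver cannot check it in polynomial time.

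**Key words:** Computational complexity, error bound, nonlinear Lagrangian function, penalty function, zero duality gap

## 1. Introduction

A nonconvex program can have a gap with its linear Lagrangian dual. For the standard nonlinear Lagrangians, the gap vanishes exactly when the perturbation function is lower semicontinuous [14], which is automatic under compactness. Wang, Yang and Yang [18] dispensed with compactness by means of a hypothesis on the constraints alone. Their hypothesis $(H_5)$ asks that the level sets of the constraint violation be upper semicontinuous at zero. They noted that it is hard to check, and supplied sufficient conditions. This leaves a basic question. What does it take to recognize the hypothesis, or the zero duality gap itself?

The closest earlier results are of three kinds. Ahmadi and Zhang [1] proved that attainment of the optimal value, and several sufficient conditions for it, are NP-hard to test. Jungeblut, Kleist and Miltzow [8] and Schaefer and Štefankovič [16] together showed that bounding the Hausdorff distance of two given semialgebraic sets is ∀∃ℝ-complete. In discrete optimization, Papadimitriou [13] and Krentel [10] showed that questions about an optimal solution can encode all adaptive uses of an NP oracle. We know of no completeness result for the properties studied here.

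This paper answers the question for quadratic data. In Section 3 we prove that $(H_5)$, in the Hausdorff sense, is ∀∃ℝ-complete, and that the complexity of Hölder error bounds changes exactly at order 1/2. Moreover, every condition that guarantees zero gap for all convex Lipschitz objectives, and covers all systems with an error bound of order 1/2, is ∀∃ℝ-hard. The main step confines a universal real quantifier to a finite set of critical points.

In Section 4 we treat a given objective. One question about its duality gap can encode any polynomial-time computation that calls an exact global solver over boxes. In contrast to the discrete case, the answers to these calls are algebraic numbers which become coefficients of later calls. We handle this by nested penalization. Section 5 shows that $(H_5)$ remains hard in two classes where feasibility is much easier.

The completeness theorems are unconditional. Statements that one problem is strictly harder than another assume, as usual, that the relevant classes differ.

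## 2. Lagrangian Functions and Decision Problems

Consider the problem

$$\text{(P)}\quad \min\{f_0(x)\mid x\in X_0\},\qquad X_0=\{x\in\mathbb R^n\mid f_i(x)\leqslant0,\ 1\leqslant i\leqslant m\}.$$

An equation counts as two inequalities. The *residual* of the system is $\psi=\max\{0,f_1,\dots,f_m\}$. As in [18], we assume that $X_0\ne\emptyset$ and that the optimal value $M_P$ is positive. All our reductions produce such instances. Put

$$L(x,d)=|f_0(x)|+d\psi(x),\qquad q(d)=\inf_x L(x,d),\qquad M_D=\sup_{d\geqslant0}q(d).$$

The gap is zero if $M_D=M_P$, and the penalty is *exact* if $q(d)=M_P$ for some $d$. Using the sum of the violations, as in the first example of [18], changes neither property. We study the following hypotheses, where $0<\alpha\leqslant1$:

$(H_5)$ $\psi(x_k)\to0$ implies $\operatorname{dist}(x_k,X_0)\to0$;

$(H_5^\alpha)$ there are $C,\delta>0$ such that $\operatorname{dist}(x,X_0)\leqslant C\psi(x)^\alpha$ whenever $\psi(x)\leqslant\delta$.

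Thus upper semicontinuity is meant in the Hausdorff sense, as in the proof of [18, Proposition 3.1]. The version with arbitrary open neighborhoods is stronger and fails even for a half-plane. The next lemma, essentially contained in [14, 18], shows that the Hausdorff version is exactly what duality requires.

LEMMA 2.1. *We have $M_D=\lim_{\delta\downarrow0}v(\delta)$, where $v(\delta)=\inf\{|f_0(x)|\mid\psi(x)\leqslant\delta\}$. Hypothesis $(H_5)$ holds if and only if the gap is zero for every uniformly continuous $f_0$ with $M_P>0$.*

*Proof.* The formula follows from $\min\{v(\delta),d\delta\}\leqslant q(d)\leqslant v(\delta)+d\delta$, and it gives the "only if" part. If $\psi(x_k)\to0$ and $\operatorname{dist}(x_k,X_0)\geqslant\rho>0$, then $f_0=\max\{0,\rho-\operatorname{dist}(\cdot,X_0)\}$ has $M_P=\rho$ and $M_D=0$. □

In decision problems the $f_i$ are polynomials of degree at most two with integer coefficients, and $n,m$ are part of the input. We write $B$ for the cube $[-1,1]^N$ of the appropriate dimension. Constants in $O(\cdot)$ may depend on the instance.

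The classes ∃ℝ, ∀ℝ, ∀∃ℝ and ∃∀ℝ consist of the problems reducible in polynomial time to the truth of sentences over the real field with the indicated quantifier blocks (see [15, 16]). Polynomials in formulas are sums of monomials with binary integer coefficients and unary exponents. We use three known facts.

(F1) For polynomials $p$ of a suitable bounded degree, deciding

$$\Phi:\quad\forall x\in B\ \ \exists y\in B\quad p(x,y)=0 \tag{1}$$

is ∀∃ℝ-complete [16].

(F2) Given $Q_j=\ell_{j1}\ell_{j2}-\ell_{j3}\ell_{j4}$, $1\leqslant j\leqslant N$, with integer linear forms $\ell_{ji}$, it is ∀ℝ-hard to decide whether $\min_jQ_j(x)\leqslant0$ for all $x$. Indeed, the complement contains the realizability problem for simple planar order types [12, 17].

(F3) A formula of length $l$ with a bounded number of quantifier blocks is equivalent to a quantifier-free formula whose polynomials have degrees and coefficient bit lengths at most $2^{\operatorname{poly}(l)}$ [3, Theorem 14.16].

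We say that a property *holds for* $\epsilon_1\ll\dots\ll\epsilon_k$ if it holds for all small $\epsilon_k>0$, all small $\epsilon_{k-1}>0$, and so on down to $\epsilon_1$. Each threshold may depend on the parameters already chosen. Define

$$2e_0=1,\qquad e_{i+1}=e_i^2. \tag{2}$$

The next lemma is the elimination of infinitesimal quantifiers of Bürgisser and Cucker [5], written for polynomially many parameters.

LEMMA 2.2. *Given a formula $\Theta(\epsilon_1,\dots,\epsilon_k)$ with a bounded number of quantifier blocks, one can find in polynomial time numbers $\bar\epsilon_j=e_{i_j}$, specified by polynomially bounded indices $i_j$, such that $\Theta(\bar\epsilon)$ is true if and only if $\Theta$ holds for $\epsilon_1\ll\dots\ll\epsilon_k$. Both are true if $\Theta$ holds almost everywhere in the positive orthant.*

*Proof.* By (F3) we can compute a polynomially bounded $a$ such that, with $A=2^a$, every polynomial in a quantifier-free equivalent of $\Theta$ has degree less than $A$ and sum of absolute coefficients less than $2^A$. Put $\bar\epsilon_j=2^{-A^{k+1-j}}=e_{a(k+1-j)}$.

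For $\epsilon_1\ll\dots\ll\epsilon_k$, a nonzero polynomial has the sign of the coefficient of its lexicographically least exponent. At $\bar\epsilon$, each of its other monomials is at most $2^{-A}$ times this monomial, so the sign is the same. Finally, a semialgebraic null set lies in the zero set of a nonzero polynomial. □

LEMMA 2.3. *Let $D$ be a compact box, let $g(x,z)$ be a maximum of finitely many polynomials, and fix $x_0$. For all but finitely many $t>\min_Dg(x_0,\cdot)$, there is $C$ such that*

$$\operatorname{dist}\big(z,\{z'\in D\mid g(x,z')\leqslant t\}\big)\leqslant C\max\{g(x,z)-t,0\}$$

*for all $z\in D$ and all $x$ near $x_0$.*

*Proof.* Call $z\in D$ stationary if $g(x_0,\cdot)$ has nonnegative directional derivative at $z$ toward every point of $D$. Partition the stationary set into finitely many connected smooth manifolds, on each of which the active polynomials and the active bounds of $D$ are fixed. Along such a manifold the derivative of $g(x_0,\cdot)$ is nonnegative in opposite directions, hence zero. So there are finitely many stationary values. Let $t$ be none of them.

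If the assertion fails, there are $x_k\to x_0$ and $z_k\to z_0$ with $g(x_k,z_k)>t$ for which the ratio of distance to violation tends to infinity. The distances are bounded, so $g(x_0,z_0)=t$. Choose $w\in D$ and $a>0$ such that every active polynomial has derivative at most $-2a$ at $z_0$ in the direction $w-z_0$. Put $\tau_k=(g(x_k,z_k)-t)/a$. For large $k$, continuity gives $g(x_k,z_k+\tau_k(w-z_k))\leqslant t$, a contradiction. □

To *adjoin* a variable means to define it by an equation as a polynomial of degree at most two in earlier variables. In this way we generate the numbers (2) and reduce systems of bounded degree to quadratic ones. On bounded sets, adjoining preserves linear error bounds. Indeed, at a point with residual $\sigma$ the adjoined variables are within $O(\sigma)$ of their defined values, and these values are Lipschitz functions of the original variables.

## 3. Zero Duality Gap

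We first confine the universal variable of (1) to a finite set. Let $N(z)$ be the normal cone of $B$ at $z$. Thus $\nu\in N(z)$ means that $\nu_i(1-z_i)\leqslant0\leqslant\nu_i(1+z_i)$ for all $i$. The dimension count below is of the kind known for semialgebraic subdifferentials [6].

LEMMA 3.1. *Let $G(x,y)$ be a polynomial, where $x\in\mathbb R^n$, and let $\varphi(x)=\min_{y\in B}G(x,y)$. For $c\in\mathbb R^n$, let $F_c$ be the set of $\xi\in B$ for which there are $y^0,\dots,y^n\in B$ and $\lambda_j\geqslant0$ with $\sum_j\lambda_j=1$ such that*

$$\begin{gathered}G(\xi,y^0)=\dots=G(\xi,y^n),\qquad -\nabla_yG(\xi,y^j)\in N(y^j)\quad(0\leqslant j\leqslant n),\\ \sum_j\lambda_j\nabla_xG(\xi,y^j)-c\in N(\xi).\end{gathered}\tag{3}$$

*Then $F_c$ contains every maximizer of $\varphi-\langle c,\cdot\rangle$ on $B$, and $F_c$ is finite for almost every $c$.*

*Proof.* Let $\xi$ be a maximizer. Let $K$ be the convex hull of the vectors $\nabla_xG(\xi,y)$, where $y$ ranges over the minimizers of $G(\xi,\cdot)$. Danskin's formula gives $\min_{g\in K}\langle g-c,x-\xi\rangle\leqslant0$ for all $x\in B$. By the minimax theorem, some $g\in K$ satisfies $g-c\in N(\xi)$. Carathéodory's theorem now gives (3).

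For the second claim it suffices to show that the semialgebraic set $\Gamma=\{(c,\xi)\mid\xi\in F_c\}$ has dimension at most $n$. Suppose not. By semialgebraic selection and stratification, $\Gamma$ contains a smooth manifold of dimension greater than $n$ on which the $y^j$ and $\lambda_j$ can be chosen smoothly. We may also assume that the active bounds at $\xi$ and at each $y^j$ are fixed on this manifold.

The normal vectors in (3) then annihilate $dy^j$ and $d\xi$, respectively. Hence the common value $\gamma=G(\xi,y^j)$ satisfies $d\gamma=\langle\nabla_xG(\xi,y^j),d\xi\rangle$ for each $j$. Averaging with the weights $\lambda_j$ gives $d\gamma=\langle c,d\xi\rangle$. So the symplectic form $\sum_i dc_i\wedge d\xi_i$ vanishes on the manifold. But an isotropic subspace of $\mathbb R^{2n}$ has dimension at most $n$. □

PROPOSITION 3.1. *From a sentence (1) one can compute in polynomial time two quadratic systems, with residuals $\sigma(z)$ and $\omega(z,y)$, such that the sets*

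$$S=\{z\in B\mid\sigma(z)=0\},\qquad W(z)=\{y\in B\mid\omega(z,y)=0\}$$

*have the following properties for some $C$.*

(i) *$\operatorname{dist}(z,S)\leqslant C\sigma(z)$ on $B$, and $W(z)\neq\emptyset$ for some $z\in S$.*

(ii) *If $\Phi$ is true, then $W(z)\ne\emptyset$ and $\operatorname{dist}(y,W(z))\leqslant C\omega(z,y)$ for all $z\in S$ and $y\in B$.*

(iii) *If $\Phi$ is false, then $W(z)=\emptyset$ for some $z\in S$.*

*Proof.* Apply Lemma 3.1 to $G=\|x\|^2p^2$. Then $\varphi\geqslant0$ and $\varphi(0)=0$. The set of $x$ that admit a zero of $p$ in $B$ is closed, so $\Phi$ is true exactly when $\varphi$ vanishes on $B$.

If $\max_B\varphi>2\|c\|_1$, then $\varphi$ is positive at every maximizer of $\varphi-\langle c,\cdot\rangle$. Finiteness of the bounded set $F_c$ says that its points are separated by some positive distance, which takes two quantifier blocks. Lemmas 2.2 and 3.1 therefore give a vector $\bar c$ of numbers from (2) such that $F=F_{\bar c}\cup\{0\}$ is finite and, if $\Phi$ is false, contains a point where $\varphi>0$.

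Let $z$ collect the variables of (3), the variables (2) that generate $\bar c$, a variable $\beta$ with $\beta^2=\beta$, and $x=\beta\xi$. All of them lie in $[-1,1]$. Write their defining conditions as polynomial inequalities of bounded degree, and let $h(z)$ be the maximum of these polynomials. The set $\{z\in B\mid h(z)\leqslant0\}$ projects onto $F$ in the coordinate $x$. Put

$$\sigma(z)=\max\{h(z)-\delta,0\},\qquad\omega(z,y)=\max\{G(x,y)-\eta,0\}.$$

We claim that (i)–(iii) hold for $\delta\ll\eta$. The bound in (i) follows from Lemma 2.3, and $\beta=0$ gives a point with $W(z)\ne\emptyset$. Property (iii) holds when $\eta<\max_F\varphi$. If $\Phi$ is true and $\eta$ is small, apply Lemma 2.3 to $G$ at each of the finitely many points of $F$. This gives the assertion of (ii) for all $x$ in a neighborhood of $F$. By compactness, $S$ projects into that neighborhood when $\delta$ is small.

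Properties (i)–(iii) form a formula in $(\delta,\eta)$ with a bounded number of blocks. Lemma 2.2 supplies valid values $\bar\delta,\bar\eta$. Adjoin to $z$ the variables that generate them and the monomials needed in $h$. Adjoin to $y$ the monomials needed in $G$. The new variables lie in $[-1,1]$, both systems become quadratic, and (i)–(iii) persist. □

THEOREM 3.1. *From a sentence (1) one can compute in polynomial time a feasible quadratic system such that*

(a) *if $\Phi$ is true, then $(H_5^{1/2})$ holds;*

(b) *if $\Phi$ is false, then $(H_5)$ fails, and some convex Lipschitz objective has $0<M_D<M_P$.*

*For each fixed $\alpha>0$, one can also compute a feasible quadratic system with $\{\psi\leqslant1\}$ bounded which satisfies (a), and for which $(H_5^\alpha)$ fails if $\Phi$ is false.*

*Proof.* Let $g_j(z,y)\leqslant0$ be the system with residual $\omega$ in Proposition 3.1. Let $\hat g_j(u,w,s)=s^2g_j(u/s,w/s)$, a quadratic form. In the variables $(z,u,w,s,r)$ impose

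$$\begin{gathered}z\in S,\qquad u=sz,\qquad |w_i|\leqslant s\leqslant1,\qquad r\geqslant1,\qquad rs\geqslant1,\\ \hat g_j(u,w,s)\leqslant0\quad\text{for all }j.\end{gathered}\tag{4}$$

The feasible set projects onto the nonempty compact set $Z=\{z\in S\mid W(z)\neq\emptyset\}$.

Let $\Phi$ be true, and take a point with residual $\psi\leqslant1/2$. Then $r\geqslant1/2$ and $1/r-s\leqslant2\psi$. Put

$$r'=\max\{r,1\},\qquad s'=\min\{1,\max\{s,1/r'\}\}.$$

Move $z$ into $B$ and then, by (i), to a point $z'\in S$. Put $u'=s'z'$, and let $w'$ be the projection of $w$ onto $s'B$. These changes have size $O(\psi)$ and restore the first line of (4).

All variables except $r$ are bounded, so $\hat g_j(u',w',s')\leqslant O(\psi)$. Hence $\omega(z',w'/s')=O(\psi/s'^2)$. By (ii) and the boundedness of $B$, we reach a feasible point by moving $w'$ a distance

$$O\big(s'\min\{1,\psi/s'^2\}\big)=O(\sqrt\psi).$$

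This proves (a).

Let $\Phi$ be false, and take $\bar z\in S\setminus Z$. The points $(\bar z,s\bar z,0,s,1/s)$ have residual $O(s^2)$ as $s\downarrow0$, and they stay at distance at least $\operatorname{dist}(\bar z,Z)$ from the feasible set. For $f_0=1+\|z-\bar z\|$, Lemma 2.1 gives $M_D=1<M_P$. This proves (b).

For the last assertion choose an integer $k>1/(2\alpha)$. Use variables $t,\zeta,w$ and adjoin $s=t^k$ and $u=t^{k-1}\zeta$. Impose $|\zeta_i|\leqslant t\leqslant1$, $|w_i|\leqslant s$ and $\hat g_j(u,w,s)\leqslant0$. For each inequality $h_i(z)\leqslant0$ of the system with residual $\sigma$, impose $t^2h_i(\zeta/t)\leqslant0$.

Let $\Phi$ be true. A change of size $O(\psi)$ restores all constraints except the homogenized ones. If then $t=0$, the point is the origin, which is feasible. Otherwise (i) gives $z'\in S$ within $O(\min\{1,\psi/t^2\})$ of $\zeta/t$. Since $s\leqslant t$, we have $\omega(z',w/s)=O(\psi/s^2)$. So (ii) gives $y'\in W(z')$ within $O(\min\{1,\psi/s^2\})$ of $w/s$. The feasible point determined by $(t,tz',sy')$ is at distance $O(\sqrt\psi)$.

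If $\Phi$ is false, the points determined by $(t,t\bar z,0)$ have residual $O(t^{2k})$. Their distance from the feasible set is at least a constant times $t$, since $(1,\bar z)$ is outside the closed cone generated by $\{1\}\times Z$. Thus $(H_5^\alpha)$ fails. □

Above order 1/2 there is a pointwise criterion. Its sufficiency is the usual slope argument [2].

PROPOSITION 3.2. *Let $1/2<\alpha\leqslant1$. A quadratic system satisfies $(H_5^\alpha)$ if and only if there is $\epsilon>0$ such that*

$$\|g\|\geqslant\epsilon\,\psi(x)^{1-\alpha} \tag{5}$$

*whenever $0<\psi(x)\leqslant\epsilon$ and $g\in\operatorname{conv}\{\nabla f_i(x)\mid i\geqslant1,\ f_i(x)=\psi(x)\}$.*

*Proof.* Assume $(H_5^\alpha)$, and let $\rho=\operatorname{dist}(x,X_0)\leqslant C\psi(x)^\alpha$. Evaluate the convex combination of constraints corresponding to $g$ at a nearest feasible point. This gives

$$0\geqslant\psi(x)-\|g\|\rho-H\rho^2,$$

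where $H$ bounds the Hessians. Since $2\alpha>1$, we have $H\rho^2\leqslant\psi(x)/2$ for small $\psi(x)$, and (5) follows.

Conversely, assume (5). Let $0<\psi(x)\leqslant\epsilon$ and $\kappa=\alpha\epsilon/2$, and let $y$ minimize $\psi(y)^\alpha+\kappa\|y-x\|$. Then $\psi(y)\leqslant\psi(x)$ and $\kappa\|y-x\|\leqslant\psi(x)^\alpha$. If $\psi(y)>0$, optimality gives a convex combination $g$ of the active gradients at $y$ with $\alpha\psi(y)^{\alpha-1}\|g\|\leqslant\kappa$. This contradicts (5), so $y\in X_0$. □

THEOREM 3.2. *For quadratic systems, and for fixed rational $\alpha$:*

(a) *deciding $(H_5)$ is ∀∃ℝ-complete;*

(b) *deciding $(H_5^\alpha)$ is ∀∃ℝ-complete if $0<\alpha\leqslant1/2$;*

(c) *deciding $(H_5^\alpha)$ is ∀ℝ-complete if $1/2<\alpha\leqslant1$.*

*Parts (b) and (c) remain true for systems with $\{\psi\leqslant1\}$ bounded.*

*Proof.* Hypothesis $(H_5)$ says that

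$$\forall x\ \exists y\quad\big[\psi(x)\leqslant\delta\ \Rightarrow\ (y\in X_0\text{ and }\|x-y\|\leqslant\rho)\big]$$

holds for $\delta\ll\rho$. By Lemma 2.2 we may substitute $\bar\delta,\bar\rho$, generated by universally quantified variables subject to (2). The result is a ∀∃ sentence of polynomial length. For $(H_5^\alpha)$, replace the last inequality by $\delta\|x-y\|\leqslant\psi(x)^\alpha$. For $\alpha>1/2$, the same substitution in the criterion of Proposition 3.2 gives a universal sentence.

Hardness in (a) and (b) follows from Theorem 3.1. For (c), take forms $Q_j$ as in (F2) and an integer $M$ that bounds all $|Q_j|$ on the unit ball. Consider

$$\|x\|^2\leqslant1,\qquad -M\leqslant t\leqslant Q_j(x)\ \ (1\leqslant j\leqslant N),\qquad w=t^2,\qquad tw\leqslant0.$$

Suppose that $\min_jQ_j\leqslant0$ everywhere. Then the last constraint is redundant. Projecting $x$ onto the ball, then $t$ onto $[-M,\min_jQ_j(x)]$, and then resetting $w$ proves $(H_5^1)$.

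Otherwise some $\bar x$ in the ball has all $Q_j(\bar x)>0$. For small $t>0$, the point $(\bar x,t,t^2)$ has residual $t^3$ and distance at least $t$ from the feasible set. So $(H_5^\alpha)$ fails. □

Theorem 3.1 also limits the search for sufficient conditions.

COROLLARY 3.1. *Let a condition on quadratic systems be implied by $(H_5^{1/2})$, and let it guarantee zero gap for every convex Lipschitz objective with $M_P>0$. Then deciding the condition is ∀∃ℝ-hard.*

REMARK. For every rational $\alpha\in(1/2,1]$, criterion (5) is a sufficient condition in ∀ℝ that covers all systems satisfying $(H_5^\alpha)$. So the order 1/2 in Corollary 3.1 cannot be raised unless ∀∃ℝ = ∀ℝ.

## 4. Penalty Function Methods

The penalty algorithm of [18] assumes that its subproblems can be minimized globally to any accuracy. We now describe the power of an exact global solver over boxes.

DEFINITION 4.1. A *solver program* is a list of instructions defining real numbers $v_1,\dots,v_k$. Each $v_j$ is either $1$, a difference or product of two earlier values, or

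$$v_j=\min\Big(\{1\}\cup\{g_0(y)\mid y\in B,\ g_1(y)\leqslant0,\dots,g_l(y)\leqslant0\}\Big), \tag{6}$$

where the $g_i$ are quadratic polynomials whose coefficients are earlier values. The program *accepts* if $v_k>0$. The class $\mathsf P^{\rm opt}$ consists of the problems reducible in polynomial time to acceptance by a solver program.

With $g_0=0$ and $g_1=v_a$, instruction (6) is a sign test: it returns 1 if $v_a>0$ and 0 otherwise. It also computes reciprocals of numbers at least 1. By scaling we can therefore minimize over any box and remove the cap at 1. Further calls give the coordinates of a minimizer and test its uniqueness.

The usual unrolling of a computation into a circuit [4] shows that $\mathsf P^{\rm opt}$ is polynomial time on binary inputs, when exact real arithmetic and exact global solution of quadratically constrained quadratic programs over boxes have unit cost. The class is closed under complement. It contains $\mathsf P^{\exists\mathbb R}$, since feasibility of quadratic systems is ∃ℝ-complete [15] and Lemma 2.2 supplies a sufficiently large box.

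LEMMA 4.1. *Let $T\subset\mathbb R^N$ be nonempty, compact and semialgebraic, and let $U$ be an open neighborhood of its lexicographically least point $z^*$. For $\epsilon_2\ll\dots\ll\epsilon_N$, the function*

$$\phi_\epsilon(z)=z_1+\epsilon_2\big(z_2+\epsilon_3(z_3+\dots+\epsilon_Nz_N)\big)$$

*has a unique minimizer on $T$, and this minimizer lies in $U$.*

*Proof.* We first show by induction on $N$ that all minimizers lie in $U$. The case $N=1$ is clear. Write $\phi_\epsilon=z_1+\epsilon_2\phi'$ and $T_1=\{z\in T\mid z_1=z_1^*\}$. For $\epsilon_3\ll\dots\ll\epsilon_N$, all minimizers of $\phi'$ on $T_1$ lie in $U$. Fix such parameters. Minimizing $\phi_\epsilon$ is the same as minimizing the penalty function $\phi'+(z_1-z_1^*)/\epsilon_2$. As $\epsilon_2\downarrow0$, every cluster point of its minimizers lies in $T_1$ and minimizes $\phi'$ there. Compactness gives the claim.

The concave function $w\mapsto\min_T(z_1+\sum_{i\geqslant2}w_iz_i)$ is differentiable almost everywhere, and at such $w$ the minimizer is unique. The map $w_i=\epsilon_2\cdots\epsilon_i$ is a diffeomorphism of the positive orthant. Uniqueness follows from the last assertion of Lemma 2.2. □

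THEOREM 4.1. *From a solver program one can compute in polynomial time a quadratic system, with residual $h$, solution set $T$ and two distinguished coordinates $t,b$, such that*

(a) *$\{h\leqslant1\}$ is bounded, $t\geqslant2$ and $b\in\{0,1\}$ on $T$, and $b=1$ at some point of $T$;*

(b) *$t$ has exactly one minimizer on $T$, and its coordinate $b^*$ equals 1 if and only if the program accepts.*

*Proof.* Append a sign test, so that the last value $b=v_k$ is 1 on acceptance and 0 otherwise. Regard $v_1,\dots,v_k$ as variables, and write each arithmetic instruction as an equation. For each instruction (6), introduce new variables $y,\beta$ and impose

$$y\in B,\qquad\beta^2=\beta,\qquad\beta g_i(y)\leqslant0\ \ (i\geqslant1),\qquad v_j=1-\beta+\beta g_0(y).$$

These conditions define a compact set $T_0$ on which $b\in\{0,1\}$. Any solution of the conditions for the first $j$ instructions extends to a point of $T_0$, by taking $\beta=0$ in all later solver instructions. In particular $b=1$ occurs.

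Given the earlier values, the possible values of $v_j$ are exactly the members of the set in (6). Order the coordinates $z_1,\dots,z_N$ so that $v_1,\dots,v_k$ come first. By induction on $j$, the lexicographically least point of $T_0$ begins with the true run of the program.

Put $t=3+\epsilon_1\phi_\epsilon$. Apply Lemma 4.1 with $U$ the set where $b$ differs from its true value by less than 1. For $\epsilon_1\ll\dots\ll\epsilon_N$, we have $t\geqslant2$ on $T_0$, and $t$ has a unique minimizer, at which $b$ takes its true value.

For each of the two possible true values, this property is a formula with a bounded number of blocks. The construction in Lemma 2.2 depends only on an upper bound for the length of the formula and on the number of parameters. So it gives one vector $\bar\epsilon$ that is valid for both.

Adjoin $\bar\epsilon$, the value $t$, and the intermediate products that make the system quadratic. On $\{h\leqslant1\}$ each variable is bounded in terms of earlier ones, so this set is bounded. □

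THEOREM 4.2. *For problems (P) with quadratic data, $X_0\neq\emptyset$ and $M_P>0$, each of the following questions is $\mathsf P^{\rm opt}$-complete:*

(a) *Is the duality gap zero?*

(b) *Is the penalty exact?*

(c) *Is $M_P$ attained?*

(d) *Is there exactly one optimal solution?*

*Hardness holds for linear objectives, and in (b) and (d) it holds with $\{\psi\leqslant\delta\}$ bounded for some $\delta>0$.*

*Proof.* We begin with membership. Let $\mu(\rho)$ be the minimum of $f_0$ on $X_0\cap\rho^{-1}B$, and let $q_\rho(d)$ be the minimum of $L(\cdot,d)$ on $\rho^{-1}B$. As $\rho\downarrow0$, they tend to $M_P$ and $q(d)$. Hence

$$\mu(\rho)\leqslant q_\rho(1/\epsilon)+\eta \tag{7}$$

holds for small $\rho$ if $M_P-q(1/\epsilon)<\eta$, and fails for small $\rho$ if $M_P-q(1/\epsilon)>\eta$. Since $q$ is nondecreasing, the gap is zero exactly when (7) holds for $\rho\ll\epsilon\ll\eta$. The penalty is exact exactly when (7) holds for $\rho\ll\eta\ll\epsilon$.

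The value is attained exactly when $\mu(\rho)=\mu(\epsilon)<\infty$ for $\rho\ll\epsilon$. For (d), require in addition that the minimizer defining $\mu(\rho)$ be unique.

Each of these four conditions has a bounded number of quantifier blocks. By Lemma 2.2 it suffices to evaluate it at one explicit parameter vector. A solver program can do this, using two epigraph variables to minimize $L$.

For hardness, take the system of Theorem 4.1, with variables $z$, and let $r,s$ be new variables.

(a) Minimize $t$ subject to $z\in T$, $s=0$ and $rs\geqslant1-b$. Feasibility forces $b=1$, so $M_P$ is the minimum of $t$ on $T\cap\{b=1\}$. Every $z\in T$ gives points with residual tending to zero, by taking $s\downarrow0$ and $r=1/s$. Conversely, along any sequence with residual tending to zero, $z$ is bounded and its cluster points lie in $T$. By Lemma 2.1, $M_D=\min_Tt$. The gap is therefore zero exactly when $b^*=1$.

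(b) Let $T_\delta=\{h\leqslant\delta\}$. By compactness and Lemma 2.3, all small $\delta>0$ have the following properties:

- $\delta<1$, and $t\geqslant1$ on $T_\delta$;
- every minimizer of $t$ on $T_\delta$ satisfies $|b-b^*|<1/4$;
- $\operatorname{dist}(z,T_\delta)\leqslant C\max\{h(z)-\delta,0\}$ on $\{h\leqslant1\}$, for some $C$.

As in Theorem 4.1, Lemma 2.2 gives such a value $\bar\delta$ without knowledge of $b^*$. Adjoin it, and minimize $t-s$ subject to

$$z\in T_{\bar\delta},\qquad s^2\leqslant0,\qquad(2b-1)s\leqslant0.$$

If $b^*=0$, take an optimal $z$ and a small $s>0$. Then $L=M_P-s+ds^2<M_P$, so the penalty is not exact.

Let $b^*=1$, and suppose that there are points with $L<M_P$ for a sequence $d\to\infty$. Along this sequence $\psi\to0$, $|s|\leqslant\sqrt\psi$, and $z$ is within $O(\psi)$ of $T_{\bar\delta}$. Thus $z$ approaches the set of minimizers of $t$ on $T_{\bar\delta}$, and eventually $2b-1\geqslant1/3$. It follows that $s\leqslant3\psi$ and $t-s\geqslant M_P-O(\psi)$. Then $L\geqslant M_P$ for large $d$, a contradiction. So the penalty is exact.

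(c) Minimize $t+s$ subject to $z\in T$, $s\geqslant0$ and $rs\geqslant1-b$. The value is $\min_Tt$. Since $s=0$ is feasible only when $b=1$, the value is attained exactly when $b^*=1$.

(d) Minimize $t$ subject to $z\in T$ and $0\leqslant s\leqslant1-b$. The solution is unique exactly when $b^*=1$. □

COROLLARY 4.1. *We have $\mathsf P^{\exists\mathbb R}\subseteq\mathsf P^{\rm opt}\subseteq\exists\forall\mathbb R\cap\forall\exists\mathbb R$. None of the questions in Theorem 4.2 lies in ∃ℝ or in ∀ℝ, unless ∃ℝ = ∀ℝ.*

*Proof.* By Theorem 4.1, acceptance means that some $z\in T$ with $b=1$ satisfies $t(z)\leqslant t(z')$ for all $z'\in T$. This is an ∃∀ sentence. Closure under complement gives the second inclusion. The last claim follows because $\mathsf P^{\rm opt}$ contains both ∃ℝ and ∀ℝ. □

Combining this with Section 3 gives the following.

COROLLARY 4.2. *Unless ∀∃ℝ = ∃∀ℝ, neither $(H_5)$ nor any condition described in Corollary 3.1 is in $\mathsf P^{\rm opt}$. In particular, none of them can then be decided in polynomial time with an oracle for zero duality gap of quadratic problems.*

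REMARK. We do not know whether $\mathsf P^{\rm opt}=\mathsf P^{\exists\mathbb R}$. In the discrete case, binary search recovers an optimal value from a decision oracle. Here two optimal values may agree in exponentially many digits.

## 5. Examples

Feasibility of a fixed number of quadratic inequalities is decidable in polynomial time, in any dimension [7]. Our first example shows that $(H_5)$ is hard even there.

THEOREM 5.1. *Deciding $(H_5)$ is ∀ℝ-hard, and hence coNP-hard, for systems of 19 quadratic inequalities.*

*Proof.* With the forms of (F2), use variables $x$, $y\in\mathbb R^N$, $a\in\mathbb R^4$ and $\lambda,s,r$. Impose five inequalities and seven equations:

$$\begin{gathered}\|x\|^2\leqslant1,\quad s\leqslant1,\quad r\geqslant1,\quad rs\geqslant1,\quad a_1a_2\leqslant a_3a_4,\\ \sum_jy_j^2=s^2,\quad\sum_jjy_j^2=\lambda s,\quad\sum_jj^2y_j^2=\lambda^2,\quad a_i=\sum_jy_j\ell_{ji}(x)\ \ (1\leqslant i\leqslant4).\end{gathered}$$

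The equations imply $\sum_j(js-\lambda)^2y_j^2=0$. So at a feasible point exactly one $y_j$ is nonzero, and $Q_j(x)\leqslant0$ for that $j$.

Conversely, given $x$ in the ball, $s\in(0,1]$ and $j$, put $y_j=s$, $\lambda=js$, $r=1/s$ and $a_i=s\ell_{ji}(x)$, and let the other coordinates of $y$ be zero. Call this point $\pi(x,s,j)$. Its residual is $s^2\max\{Q_j(x),0\}$. In particular the system is feasible, with $x=0$.

If all $Q_j(\bar x)>0$ for some $\bar x$ in the ball, the points $\pi(\bar x,s,1)$ with $s\downarrow0$ violate $(H_5)$.

Otherwise take a sequence with residual tending to zero. All variables except $r$ are bounded, so we may assume that they converge. If $s_k\to s>0$, their limit together with $r=\max\{r_k,1/s\}$ is feasible, and its distance from the $k$th point tends to zero. If $s_k\to0$, then $r_k\to\infty$ and $y,\lambda,a$ tend to zero. Choose $j$ with $Q_j(x)\leqslant0$ at the limit $x$, and use the feasible points $\pi(x,1/r_k,j)$. Thus $(H_5)$ holds. □

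The setting of [18] allows any metric space $X$. On $X=\mathbb Z^n\times\mathbb R$, feasibility of convex quadratic systems is decidable [9]. Here we obtain an unconditional separation.

THEOREM 5.2. *No algorithm decides $(H_5)$ for feasible convex quadratic systems on $\mathbb Z^n\times\mathbb R$, where $n$ is part of the input.*

*Proof.* By the unsolvability of Hilbert's tenth problem [11] and the identity $2uv=(u+v)^2-u^2-v^2$, it is undecidable whether integer linear equations in $(x,y)$ have an integer solution with $y_i=x_i^2$ for all $i$. Put $E=\sum_i(y_i-x_i^2)$. With integer variables $x,y,a,c$ and a real variable $t$, impose the linear equations and the convex constraints

$$x_i^2\leqslant y_i,\qquad c\geqslant2,\qquad c^2-1\leqslant a,\qquad t^2\leqslant a,\qquad c-t\leqslant E.$$

Suppose that the Diophantine system has a solution, so that $E=0$ there. Then $a=c^2$, $t=c$ is feasible. The points with $a=c^2-1$ and $t=\sqrt a$ have residual $c-\sqrt{c^2-1}\to0$ as $c\to\infty$. No feasible point has the same integer coordinates, so $(H_5)$ fails.

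Suppose that it has no solution. At a point with $\psi<1$, the constraints not involving $t$ hold exactly, and so $E\geqslant1$. The interval $[\max\{c-E,-\sqrt a\},\sqrt a]$ of feasible values of $t$ is then nonempty, and $t$ is within $\psi$ of it. Thus $(H_5)$ holds.

Testing feasibility and then $(H_5)$ would therefore solve Hilbert's tenth problem. □
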